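# On The Price Of Monotone Classification For High Dimension, Low Sample Size Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, low sample size (HDLSS) settings, the classifiers of Roy, Ray Choudhury and Dutta become perfect as the dimension $p$ grows. Along the way, however, a new feature can raise their error. We ask whether this can be ruled out altogether when the number $m$ of training observations per class is fixed. For independent features with arbitrary marginals it can: two observations per class give an error that never increases with $p$, and that decays exponentially under the usual separation condition. We then find the exact price. The average marginal distance $\bar\tau_p$ that guarantees a small error rises from order $p^{-1/2}$ to $c_m(\log\log p/p)^{1/2}$, where the constant $c_m^2=(2m-1)/\{2m(m^2-1)\}$ is sharp. Under a known bound on the correlations, the price is instead a power of $\log p$, with exponent between $1/m$ and $1/(m-2)$ for $m\ge4$. Without a known bound, no classifier is both perfect and monotone.

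## 1 INTRODUCTION

Let $\mathbf F_1$ and $\mathbf F_2$ be the laws of two infinite sequences of real features. We have independent observations $\mathbf X_1,\dots,\mathbf X_m\sim\mathbf F_1$ and $\mathbf Y_1,\dots,\mathbf Y_m\sim\mathbf F_2$, with $m\ge2$ fixed. An independent test observation $\mathbf Z$ follows $\mathbf F_i$ with prior probability $\pi_i>0$. We put $s=1$ if $\mathbf Z\sim\mathbf F_1$ and $s=-1$ otherwise, and identify the classes with these signs.

A *classifier* is a sequence of possibly randomized rules, the $p$-th of which sees the first $p$ features of the $2m+1$ observations. Let $e_{i,p}$ be its error probability when $\mathbf Z\sim\mathbf F_i$, and let $\Delta_p=\pi_1e_{1,p}+\pi_2e_{2,p}$. The classifier is *perfect* for a pair $(\mathbf F_1,\mathbf F_2)$ if $\Delta_p\to0$. It is *monotone* on a class of pairs if $e_{1,p}$ and $e_{2,p}$ are non-increasing in $p$ for every pair in the class. Our negative results use only the weaker requirement that $\Delta_p$ be non-increasing.

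> Perfect classification means that enough features remove the error.
>
> Monotone classification means that no feature ever adds to it.

### 1.1 Literature Review

Roy, Ray Choudhury and Dutta (2022) applied the kernel

$$h(u,v)=\frac1{2\pi}\sin^{-1}\frac{1+uv}{\sqrt{(1+u^2)(1+v^2)}}$$

of Li and Zhang (2020) to each feature. Write $\bar h_p(\mathbf u,\mathbf v)=p^{-1}\sum_{k\le p}h(u_k,v_k)$ and

$$\tau_k=\mathrm E\big[h(X_{1k},X_{2k})-2h(X_{1k},Y_{1k})+h(Y_{1k},Y_{2k})\big],\qquad \bar\tau_p=\frac1p\sum_{k\le p}\tau_k .$$

Let $\bar T_{ii'}$ be the average of $\bar h_p$ over pairs of distinct training observations from classes $i$ and $i'$. Let $\bar T_i(\mathbf z)$ be the average of $\bar h_p(\cdot,\mathbf z)$ over class $i$. Their classifier $\delta_1$ is the sign of

$$\bar L(\mathbf Z)=\bar T_{22}-\bar T_{11}+2\bar T_1(\mathbf Z)-2\bar T_2(\mathbf Z),$$

which has mean $s\bar\tau_p$. They obtained perfect classification for $\delta_1$, and for a variant $\delta_2$, from two assumptions. Here and below, $\mathbf U\sim\mathbf F_i$ and $\mathbf U'\sim\mathbf F_{i'}$ are independent, and $i,i'\in\{1,2\}$ are arbitrary.

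**A1.** $\sum_{k<k'\le p}\mathrm{Corr}\big(h(U_k,U'_k),h(U_{k'},U'_{k'})\big)=o(p^2)$.

**A2.** $\liminf_p\bar\tau_p>0$.

The purpose of A1 is to make the variance of $\bar h_p$ small. We let $\mathcal W(\rho)$ be the class of pairs with $\mathrm{Var}\,\bar h_p(\mathbf U,\mathbf U')\le\rho_p$ for all $p$, and write $\mathcal W_K$ when $\rho_p=K/p$. The class $\mathcal P_{\rm ind}$ of pairs with independent features lies in $\mathcal W_1$. The coefficients in $\bar L$ have absolute sum 6, so Chebyshev's inequality gives

$$\Delta_p(\delta_1)\le36\rho_p/\bar\tau_p^2\quad\text{on }\mathcal W(\rho).\tag{1.1}$$

The harm that extra features can do is known as *peaking* (Hughes, 1968; Trunk, 1979) or *noise accumulation* (Fan and Fan, 2008). Bayes rules avoid it on average over a prior on the populations (Van Campenhout, 1978; Waller and Jain, 1978), but this gives no guarantee for a particular pair. Nakkiran et al. (2021) proved monotonicity in model size for optimally tuned ridge regression in an isotropic model.

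Distribution-free monotonicity has been achieved with respect to the *sample size*. Pestov (2022) constructed a consistent monotone rule, and Bousquet et al. (2022) made every learner monotone. The latter method validates each update on a growing sample, which the HDLSS setting does not provide. With one observation per class, Bleakley and Ramdas (2026) showed how to beat chance for every pair of distinct populations.

Iterated logarithm penalties are familiar from sequential testing (Farrell, 1964) and adaptive testing (Spokoiny, 1996). Our lower bounds borrow the idea of hiding a signal among many scales from that literature.

### 1.2 Motivation

Roy et al. (2022) describe the HDLSS regime as one in which features take over the role of samples as the source of information. It is natural to ask whether a classifier can then accept every new feature safely.

Call a classifier *order-free* if each of its rules is invariant under permutations of the features. This covers $\delta_1$, $\delta_2$, nearest neighbors, support vector machines and the usual screening methods.

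**Proposition 1.1** *Fix an order-free classifier, a pair in $\mathcal P_{\rm ind}$, a dimension $p$ and $\epsilon>0$. One can follow the first $p$ features with finitely many independent features, each having the same law in both classes, so that the error exceeds $\min(\pi_1,\pi_2)-\epsilon$.*

Thus a useful monotone classifier must depend on the order of the features. It must preserve an early signal through any amount of later noise. To be perfect, it must also let a late signal overrule everything before it.

### 1.3 Our Contribution

We determine when these two demands are compatible. On every $\mathcal W_K$, (1.1) shows that $\delta_1$ has small error once $\sqrt p\,\bar\tau_p$ is large. For monotone classifiers the requirement is as follows.

| Populations | Critical size of $\sqrt p\,\bar\tau_p$ | Result |
|---|---|---|
| Independent features | $c_m\sqrt{\log\log p}$, with $c_m$ exact | Theorem 3.2 |
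| $\mathcal W_K$, with $K\ge1$ known and $m\ge4$ | $(\log p)^a$, with $\frac1m\le a\le\frac1{m-2}$ | Theorem 3.4 |
| $\mathcal W_K$, with $K$ unknown | No separation suffices | Theorem 3.3 |

No moment conditions are used. Section 2 defines the classifiers, Section 3 states their properties, and Section 4 lists what remains open. The proofs are in Supplementary A.

## 2 METHODOLOGY

### 2.1 A Vote With Bias $\tau_k$

For five bits $x,x',y,y',z$, consider

$$\mathrm I[y=y'\ne z]-\mathrm I[x=x'\neq z].$$

Their *vote* is this number if it is nonzero, and a fresh fair sign otherwise.

Draw independent standard Cauchy thresholds $C_1,C_2,\dots$, and code a value $u$ of feature $k$ by the bit $\mathrm I[u\le C_k]$. Let $V_k$ be the vote of the bits of $X_{1k},X_{2k},Y_{1k},Y_{2k},Z_k$.

**Lemma 2.1**

*(a) Suppose the five bits are independent, $x,x'$ have mean $f$, and $y,y'$ have mean $g$. The vote has mean $(f-g)^2$ if $z$ has mean $f$, and mean $-(f-g)^2$ if $z$ has mean $g$.*

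*(b) If $F_{i,k}$ is the $k$-th marginal distribution function of $\mathbf F_i$, then $\tau_k=\mathrm E\{F_{1,k}(C_k)-F_{2,k}(C_k)\}^2$. Hence $0\le\tau_k\le1$ and $\mathrm EV_k=s\tau_k$.*

This vote is a two-observation version of the random-question rule of Bleakley and Ramdas (2026). The second observation makes the bias favorable within each class.

### 2.2 A Classifier Based on Padding

At dimension $p$, extend $V_1,\dots,V_p$ to an infinite sequence $\mathbf V$ by appending independent fair signs. For $i\ge1$, let $\mathbf u^{(2i-1)}$ and $\mathbf u^{(2i)}$ be the Euclidean unit vectors whose entries are proportional to $\mathrm I[k\le2^i]$ and $k^{-1/2}\mathrm I[k\le2^i]$, respectively. Put

$$S^\pm=\sup_{j\ge1}\Big\{\pm\langle\mathbf u^{(j)},\mathbf V\rangle-2\sqrt{\log(j+1)}\Big\}.$$

The classifier $\delta_3$ chooses class 1 if $S^+>S^-$ and class 2 if $S^+<S^-$. Throughout, ties are broken by a fair coin.

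A new feature replaces a fair sign by a vote that is at least as good. If at most $P$ features can ever be measured, only the indices with $2^i\le2P$ are needed, and the cost is $O(P)$.

### 2.3 Classifiers Based on Switching

To reach the exact constant, and to allow dependence, we separate two tasks. An *alarm* $A_j$ announces that enough signal has arrived, and a *verdict* $B_j$ then names the class.

**Lemma 2.2** *Let $p_1\le p_2\le\cdots$ tend to infinity. Let the event $A_j$ and the sign $B_j$ be determined by the first $p_j$ features and auxiliary randomness. Let $\mathcal G$ be a $\sigma$-field containing every $A_j$, and put $\beta_j=\mathrm E[sB_j\mid\mathcal G]$. Suppose there are constants $K_j<\infty$, $d_j\to0$ and $\epsilon_j$ with $\sum_j\epsilon_j<\infty$ such that, for every pair in a class $\mathcal P$ and each value of $s$,*

*(i) $0\le\beta_j\le K_j\,\mathrm E\beta_j$ almost surely, and*

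*(ii) $\mathrm P[A_j,\ \beta_j<1-d_j]\le\epsilon_j$.*

*Then there are constants $\omega_i\to0$ and a classifier, monotone on $\mathcal P$, whose error within each class is at most*

$$\mathrm P[\text{none of }A_i,\dots,A_j\text{ occurs}]+\omega_i\qquad\text{whenever } i\le j \text{ and } p\ge p_j .$$

The proof constructs this classifier. As in Bousquet et al. (2022), it pays for rare harmful updates by withdrawing some deliberately added noise. Here this has to be done without a growing validation sample. The sharp constant also requires that mere summability of the $\epsilon_j$ be enough.

#### 2.3.1 Splitting the Features

Given two lists of bits $(x_i)$ and $(y_l)$, let $D$ be the average of $(x_i-y_l)(x_{i'}-y_{l'})$ over $i\ne i'$ and $l\ne l'$. Compute $D$ from all the bits of feature $k$. Call the result $D_k^+$ when $Z_k$ is placed in the first class, and $D_k^-$ when it is placed in the second.

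For each *level* $\ell\ge3$, put $\eta_\ell=(\log\ell)^{-1/4}$ and $i_\ell=\lfloor\log_2\log\ell\rfloor$. The *windows* of level $\ell$ are the following integer intervals, all with right endpoint $r\in[2^\ell,2^{\ell+1})$.

- *Long windows* are $I=(0,r]$, where $2^{\ell-i_\ell}$ divides $r$. For these, put $\lambda(I)=\log\ell$.
- *Short windows* are $I=(r-2^{\ell-i},r]$, where $i_\ell<i\le\ell/2$ and $2^{\ell-i}$ divides $r$. For these, put $\lambda(I)=i+2\log\ell$.

Write $b(I)=\sqrt{|I|\lambda(I)}$ and

$$c_m=\sqrt{\frac{2m-1}{2m(m^2-1)}} .$$

Draw independent uniform variables $\xi_k$ on $[0,1]$. Feature $k$ is *reserved* if $\xi_k\le\eta_{\max(3,\lfloor\log_2k\rfloor)}$. Set $W_k^\pm=0$ for reserved features and $W_k^\pm=D_k^\pm$ for the others. A window $I$ of level $\ell$ raises its alarm when

$$\max_\pm\sum_{k\in I}W_k^\pm\ge(c_m+2\eta_\ell)\,b(I).\tag{2.1}$$

Its verdict is the majority of the votes $V_k$ over $J_I=\{k\in I:\xi_k\le\eta_\ell\}$. Every feature in $J_I$ is reserved.

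List the windows by right endpoint, and take these endpoints as the $p_j$. The classifier supplied by Lemma 2.2 is denoted by $\delta_4$. It depends only on $m$.

#### 2.3.2 Splitting the Observations

For dependent features we reserve observations instead. Let $m\ge4$ and $n_0=m-2$. Choose dimensions $p_j\uparrow\infty$ and tolerances $t_j>0$ with

$$\sum_j\big(\rho_{p_j}/t_j^2\big)^{n_0/2}<\infty.\tag{2.2}$$

The first $n_0$ observations of each class give three families of values of $\bar h_{p_j}$: within class 1, between the classes, and within class 2. Denote their averages by $\bar T_{11},\bar T_{12},\bar T_{22}$. The alarm $A_j$ occurs if each family has range at most $2t_j$ and $\bar T_{11}-2\bar T_{12}+\bar T_{22}\ge30t_j$.

Round the coordinates of $\mathbf z$ to a fixed finite grid, in such a way that every value of $\bar h_{p_j}(\cdot,\mathbf z)$ changes by at most $t_j$. Formula (A.1) below shows that this is possible. After rounding, let $\tilde T_i(\mathbf z)$ be the median of $\bar h_{p_j}(\cdot,\mathbf z)$ over the first $n_0$ observations of class $i$. Put

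$$g_j(\mathbf z)=\mathrm I\big[\bar T_{22}-\bar T_{11}+2\tilde T_1(\mathbf z)-2\tilde T_2(\mathbf z)>0\big].$$

With probability $2^{-j}$, replace $g_j$ by a uniformly chosen binary function of the rounded vector. The verdict $B_j$ is the vote of the values of $g_j$ at $\mathbf X_{m-1},\mathbf X_m,\mathbf Y_{m-1},\mathbf Y_m,\mathbf Z$. The classifier supplied by Lemma 2.2 is denoted by $\delta_5$.

## 3 ASYMPTOTIC PROPERTIES

### 3.1 Independent Features

We begin with the padded classifier.

**Theorem 3.1** *On $\mathcal P_{\rm ind}$, the classifier $\delta_3$*

*(a) is monotone,*

*(b) satisfies, for every $p$,*

$$\Delta_p\le2\exp\Big\{-\tfrac1{16}\Big(\sqrt p\,\bar\tau_p-\sqrt{8\log(2\log_2(2p))}\Big)_+^2\Big\},$$

*(c) is perfect whenever $\liminf_p\sqrt p\,\bar\tau_p>0$.*

Under A2, the error therefore decays exponentially and never rises. The iterated logarithm in (b) is absent from (1.1). Our main result shows that it is unavoidable and identifies its coefficient.

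**Theorem 3.2** *Let $m\ge2$.*

*(a) The classifier $\delta_4$ is monotone on $\mathcal P_{\rm ind}$. For every $c>c_m$,*

$$\sup\Big\{\Delta_p(\delta_4):(\mathbf F_1,\mathbf F_2)\in\mathcal P_{\rm ind},\ \bar\tau_p\ge c\sqrt{\tfrac{\log\log p}{p}}\Big\}\to0\quad\text{as }p\to\infty.$$

*In particular, $\delta_4$ is perfect whenever $\limsup_p\bar\tau_p\sqrt{p/\log\log p}>c_m$.*

*(b) Let $0<c<c_m$. For every classifier, there is a pair in $\mathcal P_{\rm ind}$ such that $\bar\tau_p\ge c\sqrt{\log\log p/p}$ for infinitely many $p$, and $\limsup_p\Delta_p\ge\pi_1\pi_2/2$. If the classifier is monotone, then $\Delta_p\ge\pi_1\pi_2/2$ for all $p$.*

For example, $c_2=1/2$, and $c_m\sim1/m$ for large $m$. For the pair in (b), the error of $\delta_1$ tends to zero along the indicated dimensions, by (1.1). So monotonicity has a real cost at a given dimension. In the limit, however, no classifier of any kind improves on the constant in the last sentence of (a).

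### 3.2 Dependent Features

Assumption A1 specifies no rate. For monotone classification this omission is decisive.

**Theorem 3.3**

*(a) Let $m\ge4$ and $\rho_p\to0$. Some classifier is monotone on $\mathcal W(\rho)$ and perfect for every pair in $\mathcal W(\rho)$ that satisfies A2.*

*(b) Let $m\ge2$. Suppose a classifier is perfect for one pair with i.i.d. features whose two marginals are distinct and mutually absolutely continuous. Then its error $\Delta_p$ increases at some $p$ for a pair in $\bigcup_K\mathcal W_K$ that satisfies A1 and A2.*

On $\mathcal W_K$, the variance of $\bar h_p$ has the same order as under independence. Nevertheless, the price of monotonicity is much larger, and the sample size now enters through an exponent.

**Theorem 3.4** *Let $K\ge1$.*

*(a) If $m\ge4$ and $a>1/(m-2)$, some classifier is monotone on $\mathcal W_K$ and satisfies*

$$\sup\big\{\Delta_{2p}:(\mathbf F_1,\mathbf F_2)\in\mathcal W_K,\ \bar\tau_p\ge(\log p)^a/\sqrt p\big\}\to0.$$

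*(b) Let $m\ge2$. For every classifier, there is a pair in $\mathcal W_K$ such that $\bar\tau_p\ge(\log p)^{1/m}/\sqrt p$ for infinitely many $p$, and $\limsup_p\Delta_p\ge\pi_1\pi_2/2$. If the classifier is monotone on $\mathcal W_K$, then $\Delta_p\ge\pi_1\pi_2/2$ for all $p$.*

## 4 CONCLUDING REMARKS

With a fixed training sample, peaking can be removed for all populations with independent features, at a price given by a law of the iterated logarithm. Under dependence, one must also know a bound on the strength of that dependence.

Our classifiers are randomized, and their errors are averaged over the training sample. The classifiers $\delta_4$ and $\delta_5$ serve to locate the thresholds. Their error bounds converge very slowly, and we make no claim about their numerical performance.

Theorem 3.4 leaves a gap between $1/m$ and $1/(m-2)$, which comes from the two observations per class reserved for the verdict. We have also not determined the best constant in the exponent of Theorem 3.1(b), or the threshold for unequal sample sizes.

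# Supplementary Material

## A MATHEMATICAL DETAILS AND PROOFS

Probabilities are computed for a fixed class of $\mathbf Z$. The $2m+1$ observed values of a feature form its *column*.

**Proof of Proposition 1.1**

For each $k\le p$, append $N-1$ features with law $H_k=(F_{1,k}+F_{2,k})/2$ in both classes. Since the classifier is order-free, its error is unchanged if column $k$ is placed uniformly at random among these $N$ positions, independently for each $k$.

Column $k$ has density at most $2^{2m+1}$ with respect to $H_k^{\otimes(2m+1)}$. The group of $N$ columns therefore has a density which, under pure noise, is an average of $N$ bounded i.i.d. variables with mean one. This density tends to 1 in $L^1$ as $N\to\infty$.

Hence the laws of the data under the two classes merge in total variation. The lower limit of the error is then at least $\min(\pi_1,\pi_2)$. □

**Proof of Lemma 2.1**

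(a) If $z$ has mean $w$, the vote has mean

$$(1-w)(g^2-f^2)+w\{(1-g)^2-(1-f)^2\}=(f-g)(2w-f-g).$$

Now take $w=f$ or $w=g$.

(b) The argument of $\sin^{-1}$ in $h$ equals $\cos(\tan^{-1}u-\tan^{-1}v)$. Thus

$$h(u,v)=\frac14-\frac{|\tan^{-1}u-\tan^{-1}v|}{2\pi}=\frac14-\frac12\mathrm P\big[\mathrm I[u\le C_k]\ne\mathrm I[v\le C_k]\big].\tag{A.1}$$

With $f=F_{1,k}(C_k)$ and $g=F_{2,k}(C_k)$, this gives

$$\tau_k=\mathrm E[f(1-g)+g(1-f)-f(1-f)-g(1-g)]=\mathrm E(f-g)^2.$$

Apply (a) conditionally on $C_k$ to get $\mathrm EV_k=s\tau_k$. □

**Proof of Lemma 2.2**

*Construction.* Put $w_j=2^{-j-2}$ and $\alpha_j=1-2^{-j}$, so that $\alpha_0=0$. Set $\beta_0=0$ and $R(0)=1$. For $i\ge1$, choose an integer $R(i)>i$ such that

$$\alpha_j(1-d_j)\ge\alpha_i\ \text{ for all }j\ge R(i),\qquad\text{and}\qquad\frac{4K_i}{w_i}\sum_{j\ge R(i)}\epsilon_j\le w_i.\tag{A.2}$$

Define

$$\vartheta_j=w_j+\epsilon_j\sum_{i\ge1:\,R(i)\le j}\frac{4K_i}{w_i},\qquad\gamma_j=\prod_{l>j}(1-\vartheta_l).$$

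By (A.2), $\sum_{j\ge1}\vartheta_j\le1/2$. Hence $\gamma_j\ge1/2$ and $\gamma_j\uparrow1$.

Start from the index $\iota_0=0$. At step $j$, a fresh coin *forces* $\iota_j=j$ with probability $w_j$. Otherwise, set $\iota_j=j$ if $A_j$ occurs and $j\ge R(\iota_{j-1})$, and keep $\iota_j=\iota_{j-1}$ if not.

At dimension $p$, let $j$ be the number of indices $l$ with $p_l\le p$. Output $B_{\iota_j}$ with probability $\gamma_j\alpha_{\iota_j}$, and a fair sign otherwise. Since $\iota_j$ is determined by $\mathcal G$ and the fresh coins, the error is

$$\tfrac12(1-\gamma_jM_j),\qquad\text{where } M_j=\mathrm E[\alpha_{\iota_j}\beta_{\iota_j}].$$

*Monotonicity.* Consider an unforced switch from $i$ to $j$. By (A.2), it can lower $\alpha\beta$ only if $i\ge1$ and $\beta_j<1-d_j$. By (i), the loss is then at most $K_i\mathrm E\beta_i$. Using (ii), we get

$$M_j\ge(1-w_j)M_{j-1}-\epsilon_j\sum_{i\ge1:\,R(i)\le j}K_i\mathrm E\beta_i.\tag{A.3}$$

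The forced switch at step $i$ and the nonnegativity of all the $\beta$'s give $M_i\ge w_i\mathrm E\beta_i/2$.

Suppose inductively that $\gamma_lM_l$ is non-decreasing for $l\le j-1$. Then $M_i\le2M_{j-1}$ for $i<j$, and so $\mathrm E\beta_i\le4M_{j-1}/w_i$. Substitution in (A.3) gives $M_j\ge(1-\vartheta_j)M_{j-1}$. This is the required inequality $\gamma_jM_j\ge\gamma_{j-1}M_{j-1}$.

*Error bound.* Let $r(i)=\min\{l:R(l)>i\}$. Then $1\le r(i)\le i$ and $r(i)\to\infty$. Suppose $A_l$ occurs for some $l\in[i,j]$. Then either $\iota_l=l$ or $R(\iota_{l-1})>l$. In both cases $\iota_j\ge r(i)$.

Outside an event of probability at most $\sum_{l\ge r(i)}(w_l+\epsilon_l)$, every switch to an index $l\ge r(i)$ has $\beta_l\ge1-d_l$. Therefore

$$1-M_j\le\mathrm P[\text{none of }A_i,\dots,A_j]+\sum_{l\ge r(i)}(w_l+\epsilon_l)+\sup_{l\ge r(i)}(2^{-l}+d_l).$$

Since $1-\gamma_jM_j\le(1-\gamma_i)+(1-M_j)$, the claim follows. □

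**Proof of Theorem 3.1**

By symmetry, take $s=1$.

(a) The entries of $\mathbf V$ are independent. Increasing an entry cannot lower $S^+$ or raise $S^-$. Passing from $p$ to $p+1$ replaces a fair sign by a stochastically larger sign, because $\tau_{p+1}\ge0$. So the error cannot increase.

(b) Write $b_j=2\sqrt{\log(j+1)}$, and suppose that $\mu=\sum_{k\le p}u_k^{(j)}\tau_k-b_j$ is positive for some $j$. Hoeffding's inequality and a union bound give

$$\mathrm P[S^+\le\mu/2]\le e^{-\mu^2/8},\qquad\mathrm P[S^->\mu/2]\le\sum_le^{-(\mu/2+b_l)^2/2}\le e^{-\mu^2/8}.$$

The error is thus at most $2e^{-\mu^2/8}$. Take $j=2i-1$ with $i=\lfloor\log_2(2p)\rfloor$. Then $p<2^i\le2p$, so $\mu\ge\bar\tau_p\sqrt{p/2}-2\sqrt{\log(2i)}$. This gives (b).

(c) Take $p=2^i$ and $j=2i$. Summation by parts gives

$$\sum_{k\le p}k^{-1/2}\tau_k\ge\sum_{k<p}k\bar\tau_k\{k^{-1/2}-(k+1)^{-1/2}\}\ge c'i$$

for some $c'>0$ and all large $i$. Since $\sum_{k\le p}1/k\le1+i$, we have $\mu\ge c'i/\sqrt{1+i}-b_{2i}\to\infty$. The error tends to zero along powers of two, and hence along all $p$ by (a). □

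**Lemma A.1** *We have $|D_k^\pm|\le1$ and $0\le\mathrm ED_k^\pm\le\tau_k$, with $\mathrm ED_k^s=\tau_k$. Moreover,*

$$\mathrm E(D_k^\pm)^2\le c_m^2/2+(m+1)\sqrt{\tau_k}.$$

**Proof of Lemma A.1**

Condition on $C_k$, and let $f,g$ be the means of the bits in the two classes. Each term of $D_k^\pm$ lies in $[-1,1]$. Its mean is $(f-g)^2$, unless it uses $Z_k$ in the wrong class, in which case its mean is zero. This proves the first assertions.

Suppose $f=g$. Centering all the bits at $f$ does not change $D$. It is then the sum of the two average within-list products, minus twice the average between-list product. Products over distinct pairs are uncorrelated, and the lists have sizes $m+1$ and $m$. Hence

$$\mathrm ED^2=f^2(1-f)^2\Big\{\frac2{m(m+1)}+\frac2{m(m-1)}+\frac4{m(m+1)}\Big\}\le\frac{c_m^2}2.$$

If $f\ne g$, couple the bits of mean $g$, of which there are at most $m+1$, with bits of mean $f$. This changes $\mathrm ED^2$ by at most $(m+1)|f-g|$. Finally, $\mathrm E|f-g|\le\sqrt{\tau_k}$. □

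**Proof of Theorem 3.2(a)**

Let $\mathcal G$ be generated by all the $\xi_k$ and by the bits of the unreserved columns. It contains every alarm. Given $\mathcal G$, the votes of the reserved columns keep their original independent laws.

*Condition (i).* The quantity $\beta_I$ is a function of the set $J_I$ alone. It is nonnegative, since each $sV_k$ is stochastically at least a fair sign. For a window of level $\ell$, write $\eta=\eta_\ell$. Every value of $J_I$ has probability at least $\min(\eta,1-\eta)^{|I|}$, so (i) holds with the reciprocal of this number.

*Condition (ii).* Fix a window of level $\ell$, and write $T=\sum_{k\in I}\tau_k$, $\lambda=\lambda(I)$ and $b=b(I)$. Note that $|I|\ge2^{\ell/2}$ and $\log\ell\le\lambda\le2\ell$. All the estimates below are uniform over $\mathcal P_{\rm ind}$.

First suppose $T\le\eta b$. By Lemma A.1, the independent sum $\sum_{k\in I}W_k^\pm$ has mean at most $\eta b$. By the same lemma and concavity, its variance is at most

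$$|I|\big\{c_m^2/2+(m+1)(\lambda/|I|)^{1/4}\big\}.$$

Bernstein's inequality gives

$$\mathrm P[\text{alarm}]\le2\exp\Big\{-\frac{(c_m+\eta)^2\lambda}{c_m^2+O((\lambda/|I|)^{1/4})}\Big\}\le2e^{-(1+\eta)\lambda}\tag{A.4}$$

for large $\ell$, because $(\lambda/|I|)^{1/4}=o(\eta)$.

Next suppose $T>\eta b$. Since $\eta^2\sqrt\lambda\ge1$, we have $\eta|I|\ge\eta T\ge\sqrt{|I|}\ge2^{\ell/4}$. The multiplicative Chernoff bounds show that

$$|J_I|\le2\eta|I|\quad\text{and}\quad\sum_{k\in J_I}\tau_k\ge\eta T/2,$$

except with probability at most

$$e^{-\eta|I|/3}+e^{-\eta T/8}\le2\exp(-2^{\ell/4}/8).\tag{A.5}$$

When both inequalities hold, Hoeffding's inequality bounds the conditional error of the verdict by

$$\exp\{-\eta T^2/(16|I|)\}\le\exp(-\eta^3\lambda/16)\le\exp\{-(\log\ell)^{1/4}/16\}.$$

Take $d_I$ to be twice the last bound. Take $\epsilon_I$ to be the sum of (A.4) and (A.5), or 1 at the finitely many small levels.

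Level $\ell$ has at most $\log\ell$ long windows, and $2^i$ short windows for each admissible $i$. The sum of (A.4) over this level is therefore at most

$$\frac{2\log\ell}{\ell}\,e^{-(\log\ell)^{3/4}}+\frac2{\ell^2}\sum_{i\ge1}(2/e)^i,$$

which is summable in $\ell$. The terms (A.5) are also summable, since level $\ell$ has $O(2^{\ell/2})$ windows. Thus Lemma 2.2 applies, and $\delta_4$ is monotone.

*Power.* Let $2^\ell\le p<2^{\ell+1}$. Round $p$ down to a multiple of $2^{\ell-i}$ for $i=i_\ell,\dots,\lfloor\ell/2\rfloor$. This splits $(0,p]$ into one long window, at most one short window for each $i>i_\ell$, and at most $\sqrt{2p}$ remaining features. If none of these windows raises its alarm, then (2.1) gives

$$\sum_{k\le p}W_k^s\le(c_m+2\eta_\ell)\sqrt p\,\Big\{\sqrt{\log\ell}+\sum_{i>i_\ell}\sqrt{2^{-i}(i+2\log\ell)}\Big\}+\sqrt{2p}.$$

Since $i_\ell\to\infty$, the right side is $(c_m+o(1))\sqrt{p\log\log p}$.

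The probability that feature $k$ is reserved tends to zero uniformly over $k>\sqrt p$. The left side therefore has mean at least

$$(1-o(1))(p\bar\tau_p-\sqrt p)\ge(c-o(1))\sqrt{p\log\log p},$$

and its variance is at most $p$. By Chebyshev's inequality, the probability that none of these alarms occurs is $O(1/\log\log p)$.

Apply the bound in Lemma 2.2, starting from the first window of level $\ell$. This proves the uniform statement. The statement about the upper limit follows by monotonicity. □

The two lower bounds share the following step.

**Lemma A.2** *Let $\Pi_1,\Pi_2$ be priors on pairs, and let $Q$ be a law for the complete data. Suppose that, for $i=1,2$, drawing a pair from $\Pi_i$ and taking $\mathbf Z\sim\mathbf F_i$ gives a data law within total variation $1/4$ of $Q$. Then every classifier has $\limsup_p\Delta_p\ge\pi_1\pi_2/2$ for some pair generated by $\Pi_1$ or $\Pi_2$.*

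**Proof of Lemma A.2**

The two data laws are within $1/2$ of each other, so $\int e_{1,p}\,d\Pi_1+\int e_{2,p}\,d\Pi_2\ge1/2$ for every $p$. Thus $\int\Delta_p\,d(\pi_2\Pi_1+\pi_1\Pi_2)\ge\pi_1\pi_2/2$. The reverse Fatou lemma completes the proof. □

**Proof of Theorem 3.2(b)**

Choose $\kappa\in(0,1)$ and an integer $L\ge2$ such that

$$\varrho=\frac{c^2}{c_m^2\kappa^2(1-1/L)}<1.$$

Each feature will be $M$ times a sign, where $\mathrm P[|C_k|<M]=\kappa$. If this sign has means $x$ and $y$ in the two classes, Lemma 2.1 gives $\tau_k=\kappa(x-y)^2/4$. Let $Q$ make all the signs independent and fair.

*Planting one block.* Block $j$ is $(L^{j-1},L^j]$, and has length $N_j$. For large $j$, define $\theta=\theta_j$ by

$$\kappa\theta N_j/4=c\sqrt{L^j\log\log L^j}.$$

Then $\theta_j\to0$. To *plant* block $j$, draw independent fair signs $\sigma,\sigma'$ for each of its features, and give that feature the means

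$$x=\sqrt\theta\,\frac{(m-1)\sigma+\sqrt{(m-1)/2}\;\sigma'}{2m-1},\qquad y=x-\sqrt\theta\,\sigma.$$

Since $(x-y)^2=\theta$, planting ensures $\bar\tau_p\ge c\sqrt{\log\log p/p}$ at $p=L^j$. Direct calculation gives

$$\mathrm Ex^2=-\mathrm Exy=\frac{(m-1)\theta}{4m-2},\qquad\mathrm Ey^2=\frac{(m+1)\theta}{4m-2}.$$

Let $\mathbf Z\sim\mathbf F_1$. A planted column then has $m+1$ signs $u_i$ of mean $x$, and $m$ signs $v_l$ of mean $y$. Averaged over $\sigma,\sigma'$, its density with respect to $Q$ is

$$\mathrm E\prod_i(1+xu_i)\prod_l(1+yv_l)=1+\theta\psi+O(\theta^2),$$

since terms of odd total degree vanish. Here

$$\psi=\frac{(m-1)\sum_{i<i'}u_iu_{i'}+(m+1)\sum_{l<l'}v_lv_{l'}-(m-1)\sum_{i,l}u_iv_l}{4m-2}.$$

The products are orthonormal under $Q$, so

$$\mathrm E_Q\psi^2=\frac{m(m^2-1)}{8m-4}=\frac1{8c_m^2}.$$

Choose $q\in(1,2]$ with $q\varrho<1$. The column density has mean exactly one, so its $q$-th moment is $1+q(q-1)\theta^2/(16c_m^2)+O(\theta^3)$. Also,

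$$N_j\theta_j^2=16c_m^2\varrho\log\log L^j\qquad\text{and}\qquad N_j\theta_j^3\to0.$$

Hence the density $\Lambda_j$ of the planted block satisfies $\mathrm E_Q\Lambda_j^q=O(j^{q(q-1)\varrho})$.

*Hiding the block.* In a *stage*, plant one block chosen uniformly from $J<j\le2J$, and leave the others fair. The density is $\bar\Lambda=J^{-1}\sum_j\Lambda_j$, and the $\Lambda_j$ are independent under $Q$.

The inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum_j\zeta_j|^q\le2\sum_j\mathrm E|\zeta_j|^q$ for independent centered $\zeta_j$ and $1\le q\le2$. Since $|\Lambda_j-1|^q\le\Lambda_j^q+1$, it gives

$$\mathrm E_Q|\bar\Lambda-1|^q=O\big(J^{-(q-1)(1-q\varrho)}\big)\to0.$$

Now choose disjoint stages, the $i$-th of which is within total variation $2^{-i-2}$ of $Q$ on its own features. Plant independently in every stage, and keep all other features fair. This defines $\Pi_1$, whose data law is within $1/4$ of $Q$. Interchanging the classes defines $\Pi_2$.

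Every resulting pair lies in $\mathcal P_{\rm ind}$ and has infinitely many planted blocks. Lemma A.2 gives the first claim. The second follows because a non-increasing sequence is at least its limit. □

**Lemma A.3** *Under (2.2), the classifier $\delta_5$ is monotone on $\mathcal W(\rho)$. As $j\to\infty$, its error at dimension $p_j$ tends to zero uniformly over the pairs in $\mathcal W(\rho)$ with $\bar\tau_{p_j}\ge34t_j$.*

**Proof of Lemma A.3**

Let $\mathcal G$ be generated by the first $n_0$ observations of each class and by the random replacements of the $g_j$. By Lemma 2.1(a),

$$\beta_j=\big(\mathbf F_1[g_j=1]-\mathbf F_2[g_j=1]\big)^2.$$

The function $g_j$ lies in a fixed finite set $\Gamma_j$, and takes each value there with probability at least $2^{-j}/|\Gamma_j|$. So condition (i) of Lemma 2.2 holds with $K_j=2^j|\Gamma_j|$.

For condition (ii), put $\nu_j=\rho_{p_j}/t_j^2$. Choose $\varepsilon_j\in(0,1)$ tending to zero so slowly that $\sum_j(\nu_j/\varepsilon_j)^{n_0/2}<\infty$. We drop the index $j$, which we take to be large.

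Call two observations a *bad pair* if their value of $\bar h_p$ differs from its expectation by more than $t$. This has probability at most $\nu$.

We claim that each of the three families consists entirely of bad pairs with probability at most $\nu^{n_0/2}$. For the between-class family, and for even $n_0$, this follows by taking disjoint pairs. For a within-class family with odd $n_0$, take disjoint pairs and one triangle. The triangle obeys a standard bound of Kruskal–Katona type. Indeed, let $\chi_{il}$ indicate that observations $i,l$ form a bad pair, and let $\phi_i$ be the conditional mean of $\chi_{i3}$ given observation $i$. Two applications of the Cauchy–Schwarz inequality give

$$\mathrm E[\chi_{12}\chi_{13}\chi_{23}]\le\mathrm E\big[\chi_{12}\sqrt{\phi_1\phi_2}\big]\le\nu^{3/2}.$$

This proves the claim.

Call an observation a *hub* if, for at least one class, it forms a bad pair with a fresh observation from that class with conditional probability above $\varepsilon$. By Markov's inequality, an observation is a hub with probability at most $2\nu/\varepsilon$. So at least half of the $n_0$ observations in a given class are hubs with probability at most $2^{n_0}(2\nu/\varepsilon)^{n_0/2}$.

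Outside an event of probability $O((\nu/\varepsilon)^{n_0/2})+2^{-j}$, which is summable, three things therefore hold:

- each family contains a pair that is not bad;
- hubs are a strict minority in each class;
- $g_j$ has not been replaced.

Suppose the alarm also occurs. By the range condition, each $\bar T_{ii'}$ is within $3t$ of its expectation. Hence $\bar\tau_p\ge30t-12t=18t$.

With conditional probability at least $1-2n_0\varepsilon$, a fresh observation forms no bad pair with a non-hub. Both medians are then within $2t$ of the corresponding expectations of $\bar h_p$, including the rounding error. The discriminant defining $g_j$ is thus within $6t+8t=14t$ of $\bar\tau_p$ for class 1, and of $-\bar\tau_p$ for class 2. Its sign is correct, so $\beta_j\ge1-8n_0\varepsilon$. This verifies (ii).

Finally, if $\bar\tau_p\ge34t$ and none of the training pairs is bad, the alarm occurs. It therefore fails with probability at most $2n_0^2\nu\to0$. Apply Lemma 2.2 with $i=j$. □

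**Proof of Theorem 3.3**

(a) Take $t_j=1/j$, and choose increasing $p_j$ with $\rho_{p_j}\le j^{-4}$. Then (2.2) holds because $n_0\ge2$. Under A2, we have $\bar\tau_{p_j}\ge34t_j$ for all large $j$. Lemma A.3 and monotonicity give the result.

(b) Let $F$ and $G$ be the marginals of the given pair. Fix $p$ with $\Delta_p<2^{-2m-2}$. For $P>p$, alter only the features $p+1,\dots,P$. In both classes, this block is independent of the other features and has law

$$\tfrac12F^{\otimes(P-p)}+\tfrac12G^{\otimes(P-p)}.$$

Only finitely many features are dependent. So the new pair satisfies A1 and A2, and lies in some $\mathcal W_K$. Its error at dimension $p$ is unchanged.

Let $\mathbf Z$ belong to class 1. With probability $2^{-2m-1}$, every $\mathbf X_i$ uses the component $F$ in the block, while every $\mathbf Y_i$ and $\mathbf Z$ use $G$. Given this event, the data follow the original pair with $\mathbf Z$ in class 2, except that $Z_1,\dots,Z_p$ follow $F$.

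This law is absolutely continuous with respect to the original class 2 law, with a density that does not depend on $P$. Under the original law, the classifier chooses class 2 with probability tending to one as $P\to\infty$. Hence it does so under the conditional law as well.

The same argument applies with the classes interchanged. For large $P$, the new pair therefore has $\Delta_P\ge2^{-2m-1}-o(1)>\Delta_p$. □

**Proof of Theorem 3.4**

(a) Choose $a'\in(1/n_0,a)$, and put $p_j=2^j$ and $t_j=j^{a'}2^{-j/2}$. Then (2.2) holds. Given $p$, let $j=\lceil\log_2p\rceil$. Since $p\le p_j<2p$ and $\tau_k\ge0$, we have

$$\bar\tau_{p_j}\ge\bar\tau_p/2\ge34t_j$$

for large $p$. Lemma A.3 and the inequality $\Delta_{2p}\le\Delta_{p_j}$ complete the proof.

(b) All features take values $\pm1$, for which $h(u,v)=(1+uv)/8$. For large $j$, let block $j$ consist of the last

$$N_j=\big\lceil8\cdot2^j(\log4^j)^{1/m}\big\rceil$$

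features of $(4^{j-1},4^j]$. An observation is *on* in a block if all its entries there are set to $+1$, and *off* if they are drawn as independent fair signs. Features outside the blocks are fair signs.

In the reference pair, both classes are on in block $j$ with probability $q_j=2^j/N_j$, independently over blocks. Let $Q$ be the resulting data law.

To *plant* block $j$, make class 1 always on there and class 2 always off. Each feature of the block then has $\tau_k=1/8$. Thus $\bar\tau_p\ge(\log p)^{1/m}/\sqrt p$ at $p=4^j$.

Any choice of planted blocks gives a pair in $\mathcal W_1$. To see this, consider $\sum_{k\le p}U_kU'_k$. The contributions of different blocks are independent. If either observation is off in a block, the products there are independent fair signs. If both are always on, the contribution is constant. In an unplanted block, both are on with probability $q_j^2$. Therefore

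$$\mathrm{Var}\sum_{k\le p}U_kU'_k\le p+\sum_{j:\,4^{j-1}<p}q_j^2N_j^2\le7p,$$

and $\mathrm{Var}\,\bar h_p\le7/(64p)$.

Let $E_j$ be the event that, in block $j$, every $\mathbf X_i$ is on while every $\mathbf Y_i$ and $\mathbf Z$ are off. Under $Q$ these events are independent, and

$$Q(E_j)=q_j^m(1-q_j)^{m+1}\asymp1/j.$$

Planting block $j$ and taking $\mathbf Z\sim\mathbf F_2$ gives exactly the law $Q(\cdot\mid E_j)$.

In a stage with a finite index set $\mathcal J$, put $S=\sum_{j\in\mathcal J}Q(E_j)$. Plant one block, choosing $j$ with probability $Q(E_j)/S$. On the space that includes the on and off states, the resulting density with respect to $Q$ is $S^{-1}\sum_{j\in\mathcal J}\mathrm I[E_j]$. It has mean one and variance at most $1/S$.

Since $\sum_jQ(E_j)=\infty$, we can choose disjoint stages, the $i$-th of which is within total variation $2^{-i-2}$ of $Q$. Planting independently in all stages defines $\Pi_2$, and interchanging the classes defines $\Pi_1$. Lemma A.2 now gives both claims, as in Theorem 3.2(b). □
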